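# One Density Ratio Suffices: Pessimistic Model Selection for Offline Reinforcement Learning without Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning has no accepted counterpart of holdout validation. Under single-policy coverage, known model-free guarantees require an accurate value function together with a second condition, such as Bellman completeness or an accurate density ratio. We show that when the data are trajectories, the value function can be dropped. Our selector takes an arbitrary list of $L$ candidate policies and density ratios, fits no critic, and satisfies a finite-sample oracle inequality in every episodic Markov decision process. If the list contains the ratio of the optimal KL-regularized policy, and that ratio is bounded by $C$, then $n$ trajectories give regularized regret $\beta^{-1}\sqrt{C\log L/n}$ up to a polynomial in the horizon, where $\beta$ is the temperature. One realizable function therefore suffices for sample-efficient offline policy optimization under single-policy coverage. We prove that this rate is minimax optimal up to powers of the horizon, and that no state-space-independent guarantee is possible from independent transitions. Two refinements cover pessimism about state visitation and an unknown behavior policy.

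## 1 Introduction

Offline reinforcement learning (RL) produces policies from logged data. Different architectures and hyperparameters give different policies, and one of them must be chosen without running any. The natural approach is to estimate each policy's value, but the estimators rely on fitted models that need validation themselves.

Yang, Qi, Cui and Chen (2021) proposed pessimistic model selection (PMS). Each candidate supplies a policy, a Q-function and a density ratio, and the candidate with the largest lower confidence limit is chosen. Their guarantee is asymptotic. It assumes that the Q-function and ratio of *every* candidate are accurate, and its basic form also assumes that every candidate policy is nearly optimal. Selection is needed most when many candidates are wrong and we do not know which.

This leads to a basic question of offline RL: how little must a list of candidates get right for a near-optimal policy to be found? Containing the optimal Q-function is not enough, even when the data cover all policies (Foster et al., 2022). It becomes enough under a much stronger form of coverage (Xie and Jiang, 2021). With only single-policy coverage, Zhan et al. (2022) showed that two functions suffice, namely the value function and the density ratio of a regularized optimal policy. We show that with trajectory data the ratio suffices alone.

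Our contributions are the following.

- We give a selector that uses no value function and has two parameters, the temperature defining the target and a confidence level. Its oracle inequality needs no realizability, completeness, margin or coverage assumption (Theorem 1).
- We deduce that one realizable density ratio and single-policy coverage give polynomial sample complexity (Corollary 1). To our knowledge, this is the first such guarantee for offline policy optimization that models neither values nor dynamics.
- We prove that the rate is optimal in the sample size, temperature, coverage and number of candidates (Theorem 2), and that independent transitions cannot replace trajectories (Theorem 3).
- We extend the method to compete with every well-covered policy and to use an estimated behavior policy (Theorems 4 and 5).

## 2 Related Work

**Model Selection for Reinforcement Learning:** Bellman-error selection needs auxiliary regressions or a complete class (Farahmand and Szepesvári, 2011; Lee et al., 2022). The tournament of Xie and Jiang (2021) needs only a realizable Q-function, but the data must cover every one-step transition law. For evaluating a fixed policy, Liu et al. (2025) and van der Laan, Syrgkanis and Kallus (2026) give further tournaments. The latter builds on van der Laan and Kallus (2026), who showed that ratio realizability alone suffices for evaluation. Those results concern one given policy. Here the policy whose ratio is in the list is unknown.

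**Offline Policy Learning:** Model-free results under single-policy coverage combine value realizability with completeness (Xie et al., 2021) or with a realizable weight function (Zhan et al., 2022; Chen and Jiang, 2022; Uehara et al., 2023). The closest recent result is that of Liu, Snyder and Wei (2026). They obtain an $n^{-1/2}$ rate for the regularized objective from a realizable soft Q-function plus a further condition, such as either of these. We obtain that rate without a Q-function, using trajectories where they use transitions. Trajectories help under linear realizability of all policies' values (Tkachuk et al., 2024). They do not rescue a single realizable value function (Jia et al., 2024; Liu, Snyder and Wei, 2026).

**Sources of the Techniques:** We use the performance difference lemma (Kakade and Langford, 2002) relative to the behavior policy, as Xu et al. (2021) did with a fitted advantage. Subtracting optimal advantages from the return removes the effect of actions; this is the basis of g-estimation (Murphy, 2003; Robins, 2004). The fact that a soft-optimal policy encodes its own advantage is used by Nachum et al. (2017) and Rafailov et al. (2023). Jia, Rakhlin and Xie (2025) showed that state-action coverage controls additive functions of a trajectory. Our lower bounds use the hidden partitions of Foster et al. (2022), and long chains that trajectories rarely complete, as in Jia et al. (2024) and Liu, Snyder and Wei (2026).

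## 3 Background and Notations

Consider an episodic Markov decision process (MDP) with horizon $H$, transition kernel $P$ and mean reward $r$. The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large, and the step $h$ is part of the state. Rewards $R_h$ are nonnegative and sum to at most one from any starting state. Write $Y=\sum_h R_h$.

Policies are Markov. A policy $\pi$ has trajectory law $\mathbb P^\pi$, expectation $\mathbb E_\pi$ and value $\mathcal V(\pi)=\mathbb E_\pi Y$. It visits $(s,a)$ with probability $d^\pi(s,a)$.

The data are $n\ge2$ independent trajectories from a behavior policy $b$, which is known except in Theorem 5. A function $\omega$ is a *density ratio* of $\pi$ if $d^\pi=\omega\,d^b$. Single-policy coverage means that the target policy has a bounded ratio.

Fix a temperature $\beta\in(0,1]$ and a reference policy $\pi_0$, such as the uniform policy or $b$. Actions outside the support of $\pi_0$ are unavailable to all policies. Define
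$$
g^\pi=\beta\log\frac{\pi}{\pi_0},\qquad G^\pi=Y-\sum_{h=1}^H g^\pi(S_h,A_h),\qquad \mathcal V_\beta(\pi)=\mathbb E_\pi G^\pi .
$$
Then $\mathcal V(\pi)-\mathcal V_\beta(\pi)=\beta\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_0})\geq0$. For uniform $\pi_0$ this difference is at most $\beta H\log|\mathcal A|$.

The maximizer $\pi^*$ of $\mathcal V_\beta$ is given by the soft Bellman equations
$$
Q^*=r+PV^*,\qquad V^*(s)=\beta\log\sum_a\pi_0(a|s)e^{Q^*(s,a)/\beta},\qquad g^*=Q^*-V^*, \tag{1}
$$
with $V^*=0$ after step $H$. A star marks quantities that belong to $\pi^*$, so $\mathcal V_\beta^*=\mathcal V_\beta(\pi^*)$. Both $Q^*$ and $V^*$ take values in $[0,1]$, and hence $|g^*|\le1$.

## 4 Ratio-Only Pessimistic Selection for Best Policy

We are given $L$ candidates $(\pi_l,\omega_l)$, each consisting of a policy and a claimed density ratio. The claim may be false.

### 4.1 Difficulties and Challenges

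A candidate with a false ratio can report a high value with a narrow confidence interval, so comparing lower confidence limits does not exclude it. The usual way to expose a false ratio is to test it against an accurate value function. The usual way to expose a false value function is to test it against an accurate ratio. This is why existing guarantees need both.

We avoid the first test as follows. A candidate policy determines the advantage function $g^\pi$ that it would have if it were optimal. The remaining rewards along a trajectory, minus these advantages, then serve as a noisy value function that nobody has to model.

### 4.2 Selection with Additive Weights

For a function $\omega$, let $\bar\omega(s)=\sum_a b(a|s)\omega(s,a)$. Define the *additive weight* and the *score*
$$
W^\omega=1+\sum_{h=1}^H\{\omega(S_h,A_h)-\bar\omega(S_h)\},\qquad \Lambda(\omega,\pi)=\mathbb E_b[W^\omega G^\pi].
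$$
Unlike the product weight of importance sampling, $W^\omega$ has variance at most linear in $H$ for bounded $\omega$. The method rests on two identities, proved in Lemma 1:
$$
\Lambda(\omega,\pi^*)=\mathcal V^*_\beta\quad\text{for every }\omega, \tag{2}
$$
$$
\Lambda(\omega^*,\pi)=\mathcal V^*_\beta+\beta\,\mathrm{KL}(\mathbb P^*\|\mathbb P^\pi)\quad\text{for every }\pi\text{ with finite }g^\pi. \tag{3}
$$
By (2), no ratio, however wrong, changes the score of the optimal policy. By (3), the true ratio raises the score of any other policy in proportion to its divergence from the optimum. We therefore choose the policy whose largest score is smallest. Each score enters through its lower confidence limit, so that a noisy ratio cannot eliminate a good policy by chance.

Let $C_l$ be a known upper bound on $\omega_l$. Set $K_l=(H+1)(1+HC_l)$ and $\iota=\log(6L^2/\delta)$.

> **Algorithm 1: Ratio-only pessimistic selection**
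>
> **Input:** $n$ trajectories, candidates $(\pi_l,\omega_l)_{l\le L}$, and $\beta,\delta$.
>
> 1. For each pair $(i,j)$, compute the sample mean $\hat\Lambda_{ij}$ and the unbiased sample variance $\hat\sigma_{ij}^2$ of $W^{\omega_i}G^{\pi_j}$.
> 2. Set $u_{ij}=\hat\sigma_{ij}\sqrt{2\iota/n}+14K_i\iota/\{3(n-1)\}$.
> 3. Set $U(j)=\max_i\{\hat\Lambda_{ij}-u_{ij}\}$ and pick $\hat l\in\arg\min_j U(j)$.
>
> **Return** $\hat\pi=\pi_{\hat l}$.

The algorithm computes only sample moments, and it uses only the total reward of each episode.

## 5 Theoretical Results

We impose one normalization on the candidates.

**Assumption 1.** The candidates are independent of the $n$ trajectories, and $|g^{\pi_l}|\le1$ and $0\le\omega_l\le C_l$ for every $l$.

This says nothing about accuracy. The bound on $g^{\pi_l}$ holds for $\pi^*$, and for $\pi_l\propto\pi_0e^{f/\beta}$ whenever $f$ takes values in $[0,1]$.

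We measure the errors of candidate $l$ by
$$
\eta_l=\Big\{\mathbb E_b\Big[\Big(\sum_h (g^{\pi_l}-g^*)(S_h,A_h)\Big)^2\Big]\Big\}^{1/2},\qquad
e_l=\sum_{s,a}|\omega_l\,d^b-d^*|(s,a).
$$
The sampling error is described by
$$
v_l=\Big(1+\sum_{s,a}d^b(s,a)\,\omega_l(s,a)^2\Big)^{1/2},\qquad
\Gamma_l=(H+1)v_l\sqrt{\frac{2\iota}{n}}+\frac{18K_l\iota}{n}.
$$

**Theorem 1.** Suppose Assumption 1 holds, and let
$$
\mathcal E=\big(\max_l v_l\big)\min_j\eta_j+\min_i\{4He_i+2\Gamma_i\}.
$$
With probability at least $1-\delta$,
$$
\beta\,\mathrm{KL}(\mathbb P^*\|\mathbb P^{\hat\pi})\le\mathcal E,\qquad
\mathcal V_\beta^*-\mathcal V_\beta(\hat\pi)\le\frac{3H}{\beta}\,\mathcal E,\qquad
|U(\hat l)-\mathcal V_\beta^*|\le\mathcal E .
$$

Only the best policy and the best ratio need to be accurate, and they may come from different candidates. Since a ratio determines its policy, a single function can supply both.

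**Corollary 1.** Let $\mathcal W$ be a class of $L$ nonnegative functions. Suppose one of them is a density ratio of $\pi^*$, and let $C$ be its maximum. There is a procedure, given only $\mathcal W,b,\pi_0,\beta,\delta$ and the data, such that for $n\ge HC\iota$, with probability at least $1-\delta$,
$$
\mathcal V_\beta^*-\mathcal V_\beta(\hat\pi)\le\frac{456}{\beta}\sqrt{\frac{H^5C\,\iota}{n}} .
$$
In particular, suppose the hypothesis holds for uniform $\pi_0$ and $\beta=\varepsilon/(2H\log|\mathcal A|)$, where $\varepsilon\le1$. Then $O(H^7C\,\iota\log^2|\mathcal A|/\varepsilon^4)$ trajectories give $\mathcal V(\hat\pi)\ge\max_\pi\mathcal V(\pi)-\varepsilon$.

The other $L-1$ functions are arbitrary, and their magnitudes do not enter the bound. Other policies need not be well covered, and $C$ need not be known.

The next result shows that neither the factor $1/\beta$ nor the rate $n^{-1/2}$ can be improved.

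**Theorem 2.** There is a universal constant $c>0$ with the following property. Let $H\ge13+2\log_2n$ be odd, let $\beta\le1/(32H)$ and $C\ge24H$, and let $L\ge4$ be a power of $4$. Take $\pi_0$ uniform on two actions. There are a behavior policy, a list of $L$ candidates and a family of MDPs such that:

1. for each MDP in the family, the list contains $(\pi^*,\omega^*)$, and $\omega^*\le C$;
2. every procedure that maps $n$ trajectories to a policy, whether or not in the list, satisfies on some MDP in the family
$$
\mathbb E\big[\mathcal V_\beta^*-\mathcal V_\beta(\hat\pi)\big]\ \ge\ c\,\min\Big\{1,\ \frac1\beta\sqrt{\frac{C\log L}{H^3n}}\Big\}.
$$

The upper and lower rates differ by a factor $H^4$, which is polylogarithmic in $n$ at the smallest permitted horizon.

Theorem 2 has two further consequences. First, the unregularized regret is at least the regularized regret minus $\beta H\log2$. At the temperature used in Corollary 1, and for small $\varepsilon$, an $\varepsilon$-optimal policy therefore needs $\Omega(\min\{2^{H/2},C\log L/(H\varepsilon^4)\})$ trajectories. So the exponent $4$ is sharp. Second, regularization is necessary, since the number of trajectories required becomes exponential in $H$ as $\beta\to0$.

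Trajectories are necessary as well.

**Theorem 3.** Suppose the data are instead $n$ independent transitions $(S_h,A_h,R_h,S_{h+1})$ from $\mathbb P^b$ for each $h$, independent across $h$. For every $n$ and every $\beta\le1/32$, there are a list of two candidates and a family of MDPs with $H=2$, four actions and uniform $b=\pi_0$, such that:

1. for each MDP in the family, the list contains $(\pi^*,\omega^*)$, and every policy has a ratio bounded by $16$;
2. every procedure has $\mathbb E[\mathcal V_\beta^*-\mathcal V(\hat\pi)]\ge1/16$ on some MDP in the family.

## 6 Two Refined Approaches

The policy $\pi^*$ may visit states that are rare in the data. One then wants to compete with the policies that are well covered. Take $\pi_0=b$, so that every policy has a ratio $\omega^\pi$. For $\alpha>0$, penalize the ratio in the manner of Zhan et al. (2022):
$$
\chi(\pi)=\sum_{s,a}d^b(s,a)\,\omega^\pi(s,a)^2,\qquad
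\pi^\dagger\in\arg\max_\pi\Big\{\mathcal V_\beta(\pi)-\frac\alpha2\chi(\pi)\Big\}.
$$
Let $\omega^\dagger$ be the ratio of $\pi^\dagger$. Let $\hat\Lambda^\alpha_{ij}$ be the sample mean of
$$
W^{\omega_i}\Big\{G^{\pi_j}-\alpha\sum_h\omega_j(S_h,A_h)\Big\}+\frac\alpha2\sum_h\omega_j(S_h,A_h)^2, \tag{4}
$$
and select $\hat l\in\arg\min_j\max_i\hat\Lambda^\alpha_{ij}$.

**Assumption 2.** The candidates are independent of the data, and one of them is $(\pi^\dagger,\omega^\dagger)$. All satisfy $0\le\omega_l\le C$ and $|g^{\pi_l}|\le B$, where $B=1+\alpha HC$.

**Theorem 4.** Under Assumption 2, with probability at least $1-\delta$,
$$
\mathcal V_\beta(\hat\pi)\ \ge\ \max_\pi\Big\{\mathcal V_\beta(\pi)-\frac\alpha2\chi(\pi)\Big\}-\frac{40H^3B^2C}{\beta}\sqrt{\frac{2\iota}{n}} .
$$

The maximum ranges over all policies, and each is charged only for its own coverage.

**An unknown behavior policy:** Suppose Algorithm 1 computes $\bar\omega$ from an estimate $\hat b$ fitted on separate data. Let
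$$
\epsilon_b=\sum_h\mathbb E_b\,\mathrm{TV}\big(\hat b(\cdot|S_h),b(\cdot|S_h)\big).
$$
Fitting $\hat b$ is a supervised problem, so ordinary holdout validation applies to it.

**Theorem 5.** Theorem 1 remains true with $\hat b$ in place of $b$, after replacing each $v_l$ by $v_l+C_l\sqrt{H\epsilon_b}$ and adding $2(H+1)\epsilon_b\max_lC_l$ to $\mathcal E$.

## 7 Conclusion

Logged trajectories allow a near-optimal policy to be selected without any value function. One accurate density ratio in the list is enough, and a comparison of sample moments attains the minimax rate up to powers of the horizon. Both trajectories and regularization are needed. The exact dependence on the horizon remains open, as does an efficient search over large parametric classes. We have not evaluated the method empirically.

## Appendix A: Technical Proofs

*Notations.* Call $F$ *additive* if $F=\sum_h\{c_0R_h+f(S_h,A_h)\}$ for a constant $c_0$ and a function $f$. For $s$ at step $h$, let $Q_F(s,a)$ be the expected sum of the terms from step $h$ onward, when $a$ is taken at $s$ and $b$ is followed afterwards. Put $\bar Q_F(s)=\sum_ab(a|s)Q_F(s,a)$ and $A_F=Q_F-\bar Q_F$.

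**Lemma 1.** For every additive $F$, function $\omega$ and policy $\pi$,
$$
\mathbb E_b[W^\omega F]=\mathbb E_bF+\sum_{s,a}\omega\,d^bA_F,\qquad
\mathbb E_\pi F=\mathbb E_bF+\sum_{s,a}d^\pi A_F. \tag{5}
$$
Moreover, $\mathbb E_b[(W^\omega)^2]\le1+\sum_{s,a}d^b\omega^2$. Identity (2) holds, identity (3) holds whenever $\omega^*$ exists, and
$$
\mathcal V_\beta^*-\mathcal V_\beta(\pi)=\beta\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*). \tag{6}
$$

*Proof.* Under $b$, the increment $D_h=\omega(S_h,A_h)-\bar\omega(S_h)$ has mean zero given the trajectory up to $S_h$. The increments are therefore orthogonal, and $\mathbb E_bD_h^2\le\mathbb E_b\,\omega(S_h,A_h)^2$. This gives the second-moment bound.

For the same reason, $D_h$ is orthogonal to the terms of $F$ before step $h$. By the Markov property,
$$
\mathbb E_b[D_hF]=\mathbb E_b[D_hQ_F(S_h,A_h)]=\mathbb E_b[(\omega A_F)(S_h,A_h)].
$$
Summing over $h$ gives the first identity in (5). For the second, write $A_F=c_0r+f+P\bar Q_F-\bar Q_F$. Its expected sum under $\pi$ telescopes to $\mathbb E_\pi F-\mathbb E\bar Q_F(S_1)=\mathbb E_\pi F-\mathbb E_bF$.

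Now take $F=G^*$. By (1), $r-g^*=V^*-PV^*$. Hence $Q_F(s,a)=V^*(s)$ and $A_F=0$. By (5), the quantities $\mathbb E_b[W^\omega G^*]$ and $\mathbb E_\pi G^*$ have one common value for all $\omega$ and $\pi$. Taking $\pi=\pi^*$ shows that this value is $\mathcal V_\beta^*$, which proves (2).

Finally, $G^*-G^\pi=\beta\log(d\mathbb P^\pi/d\mathbb P^*)$. Its expectation under $\pi$ gives (6). Its expectation under $\pi^*$ gives (3), because $\Lambda(\omega^*,\pi)=\mathbb E_{\pi^*}G^\pi$ by (5). ∎

This proof does not use the range of the rewards. The next lemma is a standard comparison of divergences.

**Lemma 2.** If $\mathbb P$ and $\mathbb Q$ are equivalent and $\log(d\mathbb Q/d\mathbb P)\le M$, then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le(1+M)\,\mathrm{KL}(\mathbb P\|\mathbb Q)$.

*Proof.* For every real $y$,
$$
ye^y-e^y+1\le(1+\max\{y,0\})(e^y-1-y).
$$
For $y\le0$ this is equivalent to $y/2\le\tanh(y/2)$. For $y\ge0$ the right side minus the left is $2(e^y-1-y-y^2/2)\ge0$. Put $y=\log(d\mathbb Q/d\mathbb P)$ and integrate against $\mathbb P$. ∎

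**Proof of Theorem 1.** We use Theorems 4 and 10 of Maurer and Pontil (2009). Consider $n\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$, standard deviation $\sigma$, sample mean $\hat\mu$ and unbiased sample variance $\hat\sigma^2$. Each of the following three inequalities holds with probability at least $1-\delta'$:
$$
\pm(\mu-\hat\mu)\le\hat\sigma\sqrt{\frac{2\log(2/\delta')}n}+\frac{7\log(2/\delta')}{3(n-1)},\qquad
\hat\sigma\le\sigma+\sqrt{\frac{2\log(1/\delta')}{n-1}}.
$$
We have $|G^{\pi_j}|\le H+1$ and $|W^{\omega_i}|\le1+HC_i$. So $W^{\omega_i}G^{\pi_j}$ lies in $[-K_i,K_i]$, and by Lemma 1 its standard deviation is at most $(H+1)v_i$.

Write $\Lambda_{ij}=\Lambda(\omega_i,\pi_j)$. Rescale, take $\delta'=\delta/(3L^2)$ and apply a union bound. With probability at least $1-\delta$, for all $i,j$,
$$
|\hat\Lambda_{ij}-\Lambda_{ij}|\le u_{ij}\le(H+1)v_i\sqrt{\frac{2\iota}n}+\frac{26K_i\iota}{3(n-1)}\le\Gamma_i. \tag{7}
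$$

Let $\Delta_j=\sum_h(g^*-g^{\pi_j})(S_h,A_h)$. By (2), $\Lambda_{ij}=\mathcal V_\beta^*+\mathbb E_b[W^{\omega_i}\Delta_j]$. The Cauchy–Schwarz inequality gives
$$
\Lambda_{ij}\le\mathcal V_\beta^*+v_i\eta_j. \tag{8}
$$
Also $|A_{\Delta_j}|\le4H$ and $\mathbb E_{\pi^*}\Delta_j=\beta\,\mathrm{KL}(\mathbb P^*\|\mathbb P^{\pi_j})$. Subtracting the two identities in (5) gives
$$
\Lambda_{ij}\ge\mathcal V_\beta^*+\beta\,\mathrm{KL}(\mathbb P^*\|\mathbb P^{\pi_j})-4He_i. \tag{9}
$$
On the event (7), for all $i$ and $j$,
$$
\mathcal V_\beta^*+\beta\,\mathrm{KL}(\mathbb P^*\|\mathbb P^{\hat\pi})-4He_i-2\Gamma_i\ \le\ U(\hat l)\ \le\ U(j)\ \le\ \mathcal V_\beta^*+\eta_j\max_lv_l.
$$
This proves the first and third claims.

For the second claim, note that $\log(d\mathbb P^{\hat\pi}/d\mathbb P^*)\le2H/\beta$. By (6) and Lemma 2, the regret is at most $(1+2H/\beta)\mathcal E\le3H\mathcal E/\beta$. ∎

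**Proof of Corollary 1.** For each $\omega\in\mathcal W$, set $\pi_\omega(a|s)=b(a|s)\omega(s,a)/\bar\omega(s)$. At states where this is undefined or violates $|g^{\pi_\omega}|\le1$, use $\pi_0(\cdot|s)$ instead. Run Algorithm 1 on the pairs $(\pi_\omega,\omega)$, with $C_l=\max\omega_l$.

For the true ratio, $\pi_\omega=\pi^*$ at every state that $\pi^*$ visits. These are all the reachable states, because $\pi^*$ gives every available action positive probability. This candidate therefore has $\eta=e=0$.

Since $C\ge1$, it also has $v^2\le2HC$ and $K\le4H^2C$. For $n\ge HC\iota$,
$$
\Gamma\le4\sqrt{H^3C\iota/n}+72H^2C\iota/n\le76\sqrt{H^3C\iota/n}.
$$
Theorem 1 with $\mathcal E\le2\Gamma$ gives the first claim. The second follows from $\mathcal V(\hat\pi)\ge\mathcal V_\beta(\hat\pi)$ and $\mathcal V_\beta^*\ge\max_\pi\mathcal V(\pi)-\beta H\log|\mathcal A|$. ∎

**Proof of Theorem 4.** Regard $\mathcal V_\beta$ and $\chi$ as functions on the compact convex set of visitation distributions $d^\pi$. The first is concave by the log-sum inequality. The second is quadratic, with gradient $2\omega^\pi$. Optimality of $\pi^\dagger$ along line segments implies that it also maximizes
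$$
\mathcal V_\beta(\pi)-\mathbb E_\pi Z,\qquad Z=\alpha\sum_h\omega^\dagger(S_h,A_h)\in[0,B].
$$
By (6), $\pi^\dagger$ is thus the soft-optimal policy for the reward $r-\alpha\omega^\dagger$ at all reachable states. We apply Lemma 1 with this reward.

Write $\chi^\dagger=\chi(\pi^\dagger)$ and $J=\mathcal V_\beta(\pi^\dagger)-\alpha\chi^\dagger/2$, and note that $\mathbb E_{\pi^\dagger}Z=\alpha\chi^\dagger$. If $j$ is the true candidate, (2) shows that (4) has mean $J$ for every $i$. If $i$ is the true candidate, (5) shows that (4) has mean
$$
J+\beta\,\mathrm{KL}(\mathbb P^{\pi^\dagger}\|\mathbb P^{\pi_j})+\frac\alpha2\sum_{s,a}d^b(\omega_j-\omega^\dagger)^2 .
$$

The variable (4) is bounded in absolute value by $2HC(H+1)B+BC/2\le5H^2BC$. By Hoeffding's inequality, with probability at least $1-\delta$ all sample means are within $t=5H^2BC\sqrt{2\iota/n}$ of their expectations. The selection rule then gives
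$$
D:=\mathrm{KL}(\mathbb P^{\pi^\dagger}\|\mathbb P^{\hat\pi})\le2t/\beta .
$$
By (6) and Lemma 2,
$$
\mathcal V_\beta(\hat\pi)-\mathbb E_{\hat\pi}Z\ge\mathcal V_\beta(\pi^\dagger)-\alpha\chi^\dagger-(\beta+2HB)D.
$$
The Donsker–Varadhan inequality, with $e^x\le1+2x$ on $[0,1]$, gives
$$
\alpha\chi^\dagger/B\le D+\log\mathbb E_{\hat\pi}e^{Z/B}\le D+2\,\mathbb E_{\hat\pi}Z/B.
$$
Combining the last two displays,
$$
\mathcal V_\beta(\hat\pi)\ge J-(\beta+2HB+B/2)D\ge J-4HBD\ge J-8HBt/\beta .\qquad∎
$$

**Proof of Theorem 5.** Let $T=\sum_h\mathrm{TV}(\hat b(\cdot|S_h),b(\cdot|S_h))$. Then $\mathbb E_bT=\epsilon_b$ and $\mathbb E_bT^2\le H\epsilon_b$.

The computed weight differs from $W^{\omega_i}$ by at most $C_iT$, and it is still bounded by $1+HC_i$. Its $L^2$ norm is thus at most $v_i+C_i\sqrt{H\epsilon_b}$. So (7) holds, with this norm, around the means of the computed scores.

Those means differ from $\Lambda_{ij}$ by at most $(H+1)C_i\epsilon_b$. Include this error in (8) and (9), and finish as in Theorem 1. ∎

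## Appendix B: More Details on the Hard Environments

Both constructions hide a binary label in the state. A *hidden position* is a set of $2N$ states, split into two halves that correspond to the two labels. Entering it with label $y$ means landing uniformly in the half for $y$. We draw all splits independently and uniformly. A lower bound averaged over splits then holds for some fixed choice of them.

The *record* is the data with each state of a hidden position replaced by the name of the position.

**Lemma 3.** Suppose the data make at most $M\le N$ visits to hidden positions, and the joint law of the record and labels does not depend on the splits. Then the law of the data, averaged over splits, is within $M^2/N$ in total variation of a fixed randomization of the record.

*Proof.* Condition on the record and the labels. A state of a hidden position is repeated with probability at most $M^2/N$. The law of the visited states is invariant under permutations within each position. Given no repetition, they are therefore uniformly random distinct states of their positions, which can be generated from the record alone. ∎

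### B.1 Proof of Theorem 2

Put $m=(H-3)/2$, $C_0=C/(12H)$ and $d=\log_4L$. Then
$$
m\ge5,\qquad \beta m\le1/64,\qquad C_0\ge2,\qquad n2^{-m}\le1/32.
$$
Actions and labels take values $\pm1$. Unmentioned rewards are zero. Where only one outcome is described, both actions have that outcome. To *stop* is to enter a common chain of rewardless terminal states.

The construction has a decision whose two actions differ in soft value by about $\beta m$. The worse action also leads to a trap that the data never reach. A second state cancels the decision's effect on the distribution of the hidden label, so the ratio does not reveal the label.

**Step 1: corridors.** A *corridor* has positions $1,\dots,m+1$. At position $j\le m$, action $+$ advances and action $-$ exits. Position $m+1$ is the *end*, where a reward is paid and the episode stops.

Suppose every exit has soft value $z$ and the end has soft value $z+1/4$. Backward induction in (1) shows that position $j$ has soft value $z+\varphi_j$, where
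$$
\varphi_j=\beta\log\big(1-2^{j-m-1}+2^{j-m-1}e^{1/(4\beta)}\big).
$$
Put $\lambda=\varphi_1$. Since $\lambda\ge1/4-\beta m\log2$, we have $0.23\le\lambda\le\varphi_j\le1/4$.

The probability $q_j$ that $\pi^*$ advances at position $j$ does not depend on $z$, and
$$
1-q_j=\tfrac12e^{-\varphi_j/\beta}\le e^{-14m}.
$$

**Step 2: the MDP.** At the initial state, action $-$ stops and action $+$ enters one of $d$ blocks uniformly at random. The behavior policy plays $+$ there with probability $1/C_0$, and is uniform everywhere else.

Each block has its own parameters $(\theta,\sigma)\in\{\pm1\}^2$ and the following corridors. Labels are preserved when advancing.

- **Locks**, one for each $y=\pm1$ and $j\le m$. Exits stop, and the end pays $\frac14\mathbf 1\{y=\theta\}$. No position is hidden. The soft value on entry is $\lambda\mathbf 1\{y=\theta\}$.
- **A shared corridor**, all of whose positions are hidden. Exiting at position $j$ with label $y$ enters lock $(y,j)$. The end pays $\frac14+\lambda\mathbf 1\{y=\theta\}$. Step 1 applies with $z=\lambda\mathbf 1\{y=\theta\}$.
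- **Two private corridors** $X_+$ and $X_-$, whose labels we call *safe* and *doomed*. Positions $1,\dots,m$ are hidden, and exits stop. Each has two visible end states, one per label. The safe end pays $1/4$. The doomed end pays $\kappa$ for action $\sigma$ and $0$ otherwise, where $(1+e^{\kappa/\beta})/2=e^{1/(4\beta)}$. Thus $\kappa\le0.26$, and Step 1 applies to both labels with $z=0$.

Define
$$
\zeta=2^{-m-1},\qquad \tau=\frac{2\beta}\lambda\log\frac{1-\zeta}\zeta\le8\beta m\le\frac18,\qquad
\rho_j=2\zeta\prod_{i<j}(2q_i)\in[2^{-m},1],
$$
$$
p=\min\Big\{\frac14,\ \frac1{32\tau}\sqrt{\frac{C_0d}n}\Big\},\qquad \xi=4p\tau(1-2\zeta)\le\frac18 .
$$
On entering the block, the state at step 2 is one of the following.

- **The decision state** $x$, with probability $p$. With probability $1/2$, action $a$ enters $X_a$ at position 1, safe if $a=\theta$ and doomed otherwise. With probability $1/2$, it enters the shared corridor at position 1, with a label of mean $a\tau$.
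- **The balancing state** $x'$, with probability $1/4$. Action $a$ enters the shared corridor at position 1, with a label of mean $-a\theta\xi$. Action $+$ also pays $\lambda\xi+\beta\log3$.
- **A side entrance**, one for each position $j\le m+1$ of the shared and private corridors, each with probability $1/\{6(m+1)\}$. Action $+$ passes through $j-1$ waiting states of its own and then enters position $j$. The label is uniform for the shared corridor and safe for a private one. This action has soft value $z'=\varphi_j+\lambda/2$ or $z'=\varphi_j$, respectively. Action $-$ pays $z'+\beta\log(2/\rho_j-1)$ and stops.
- **A terminal state**, with the remaining probability $1/4-p$.

Position $j$ of the shared and private corridors occurs at step $j+2$, and every lock ends by step $2m+3=H$. All rewards are nonnegative, and total rewards are at most one.

At $x$, action $\theta$ exceeds action $-\theta$ in soft value by $\lambda\tau/2$. At $x'$, action $+$ exceeds action $-$ by $\beta\log3$. Hence (1) gives
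$$
\pi^*(-\theta\,|\,x)=\zeta,\qquad \pi^*(+\,|\,x')=\tfrac34,\qquad \pi^*(+\,|\,\text{side entrance }j)=\rho_j/2. \tag{10}
$$

**Step 3: a list of $4^d$ candidates suffices.** By Step 1, $\pi^*$ does not depend on the label at any hidden position. We check the same for the ratio. Probabilities in this step are conditional on entering the block.

In the shared corridor, the expected total of $\theta y$ entering from $x$ and $x'$ is zero under $b$. Under $\pi^*$ it is
$$
\tfrac12p\tau(1-2\zeta)-\tfrac18\xi=0 .
$$
Side entrances supply uniform labels, and neither policy depends on the label. So the label is uniform at every position under both policies, and the two halves have the same ratio.

In $X_{-\theta}$, doomed trajectories enter with ratio $2\zeta=\rho_1$, and advancing from position $i$ multiplies the ratio by $2q_i$. Safe trajectories entering at position $j$ have ratio $\rho_j$ by (10). Both labels therefore have state ratio $\rho_j$ at position $j$.

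In $X_\theta$, doomed states are unreachable. We give them the ratio of the safe states at the same position.

Thus $(\pi^*,\omega^*)$ depends only on the $d$ parameter pairs and not on the splits. These $4^d=L$ pairs form the list.

**Step 4: the ratio is bounded.** We again condition on entering the block, and bound the state ratio by $12(m+1)$.

- Each hidden position and each safe end has $b$-probability at least $1/\{12(m+1)\}$, because of its side entrance. Step 3 then gives the bound at each of its states.
- At $x$, $x'$, the side entrances, the waiting states and the reachable doomed end, the state ratio is at most one.
- A lock state has $b$-probability at least $2^{-m-2}/\{12(m+1)\}$ and $\pi^*$-probability at most $e^{-14m}$.

Removing the conditioning costs a factor of at most $C_0$, and including the action costs at most $2$. The ratio is at most $C_0$ at the initial state. It is at most $2$ at terminal states, which have $b$-probability at least $1/2$. Hence $\omega^*\le24(m+1)C_0\le C$.

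**Step 5: mistakes are costly.** Say that $\pi$ *errs* in a block with parameters $(\theta,\sigma)$ if
$$
\pi(-\theta\,|\,x)\ge\tfrac12\quad\text{and}\quad\pi(\sigma\,|\,\text{doomed end of }X_{-\theta})\le\tfrac12 .
$$
Every policy errs for at least one of the four parameter pairs.

Let $D(s)$ be $V^*(s)$ minus the regularized value of $\pi$ from $s$. By (6) and the chain rule for KL divergence, $D(s)$ is nonnegative and is at least the expectation of $D$ at the next state under $\pi$.

Suppose $\pi$ errs. From any doomed state at position 1 of $X_{-\theta}$, its regularized value is at most its expected reward, which is at most $\kappa/2$. So $D\ge\lambda-\kappa/2\ge1/10$ there, and $D(x)\ge1/40$.

If $\pi$ errs in a fraction $f$ of the blocks, it therefore loses at least $pf/40$ after the initial action $+$. That action has soft value $z_0\ge\lambda/2>pf/40$, because every side entrance has soft value at least $\lambda$.

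Let $\psi(z)=\beta\log\{(1+e^{z/\beta})/2\}$. This is the best regularized value at a state whose two actions are worth $z$ and $0$, and $\psi'\ge1/2$ on $[0,\infty)$. Hence
$$
\mathcal V_\beta^*-\mathcal V_\beta(\pi)\ge\psi(z_0)-\psi(z_0-pf/40)\ge pf/80. \tag{11}
$$

**Step 6: the parameters cannot be identified.** Fix one block and the parameters of all the others. We show that the four resulting laws of the data, averaged over splits, are pairwise within $1/4$ in total variation.

Take $N=32n^2H^2$. By Lemma 3, passing to records costs at most $1/32$ for each law.

If a trajectory traverses all $m+1$ positions of a corridor in this block, censor its record from the step at which it reaches the end. A trajectory meets at most two corridors, so this happens with probability at most $2\cdot2^{-m}/C_0\le2^{-m}$. Censoring thus costs at most $n2^{-m}\le1/32$ for each law.

The censored record depends on $(\theta,\sigma)$ only through the label drawn at $x'$, for the following reasons.

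- Lock ends and doomed ends are always censored.
- After $x$, the private label is never shown, and the law of the shared label does not involve $\theta$. The shared end is censored.
- After a side entrance to the shared corridor, the record shows either $y$ at an exit or $\mathbf 1\{y=\theta\}$ at the end, never both. Each is a fair coin independent of the actions.
- After a side entrance to a private corridor, nothing depends on the parameters.
- After $x'$, the censored record has a parameter-free law given the action and the label.

A trajectory visits $x'$ with probability $1/(4C_0d)$. So the KL divergence between any two laws of the $n$ censored records is at most
$$
\frac n{4C_0d}\,\xi\log\frac{1+\xi}{1-\xi}\le\frac{n\xi^2}{C_0d}\le\frac1{64}.
$$
By Pinsker's inequality their total variation distance is at most $1/8$. The total is at most $1/8+4/32=1/4$, as claimed.

**Step 7: conclusion.** The four events "$\hat\pi$ errs for $(\theta,\sigma)$" cover all outcomes, so their probabilities under one fixed law sum to at least one. By Step 6, their probabilities under their own laws sum to at least $1-3/4$.

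With independent uniform parameters, each block is therefore in error with probability at least $1/16$. By (11), the average regret is at least $p/1280$. Substituting $\tau\le4\beta H$, $C_0=C/(12H)$ and $d=\log_4L$ proves the theorem. ∎

For fixed parameters, $V^*$ determines the splits of the shared corridor. A class that contains $V^*$ for the whole family thus has logarithmic size $\Omega(N)$, and $N$ may be taken arbitrarily large. Corollary 1 applies to this family with no dependence on $N$.

### B.2 Proof of Theorem 3

Step 1 has a single state. Step 2 has two hidden positions $X_+$ and $X_-$, with labels *good* and *bad*. Under every action, a good state pays $1/2$ and a bad state pays $0$.

The four initial actions are $(z,k)$ with $z=\pm1$ and $k\in\{0,1\}$. Action $(z,k)$ pays $k/2$ and enters $X_z$. Under parameter $\theta=\pm1$, the label is uniform if $z=\theta$. It is bad after $(-\theta,1)$ and good after $(-\theta,0)$. Thus
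$$
Q^*(\theta,1)=\tfrac34,\qquad Q^*(\theta,0)=\tfrac14,\qquad Q^*(-\theta,1)=Q^*(-\theta,0)=\tfrac12 .
$$
The last two actions are equally likely under $\pi^*$. So the label is uniform in each position under both $\pi^*$ and $b$, and $(\pi^*,\omega^*)$ depends only on $\theta$. These two pairs form the list. Every policy has a ratio bounded by $4^2=16$.

The record of a first-step transition shows no label. The record of a second-step transition shows a uniform position, a uniform action and an independent uniform reward in $\{0,1/2\}$. The record therefore has the same law for both values of $\theta$. By Lemma 3, for large $N$ the two laws of the data are within $1/100$ in total variation.

The value $\mathcal V(\pi)$ does not depend on the splits, and its average over $\theta$ is at most $5/8$ for every $\pi$. Also $\mathcal V_\beta^*\ge3/4-\beta\log4$. Hence the average over $\theta$ of $\mathbb E[\mathcal V_\beta^*-\mathcal V(\hat\pi)]$ is at least
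$$
\frac18-\frac{\log4}{32}-\frac1{100}>\frac1{16}.\qquad∎
$$
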